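# Learning a Metric for the Positives Only: the Exact Spectral Condition for Distribution-Free Recall in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor rules tend to miss rare positive examples. The algorithm **MLFP** of Viola *et al.* [2020] counters this by learning a Mahalanobis operator $\mathbf M$ that is used only for distances to the positives, under the constraint $\lambda_{\max}(\mathbf M)\le 1$. We determine which constraints protect the recall for every distribution on a separable Hilbert space and every way of learning $\mathbf M$. Suppose the admissible operators have norm at most $1$ and, for some $r$, their $(r+1)$-th eigenvalues have supremum below $1/2$. Then the asymptotic false negative rate is at most the Cover–Hart value for a fixed number of neighbors, and at most that of the likelihood ratio test when this number grows sublinearly. For every other family, there is a noise-free problem on which admissible metrics have recall tending to zero along a subsequence. In finite dimension, the condition is exactly the constraint of **MLFP**. The proof rests on a dimension-free, finite-sample bound on the influence of adversarial negatives, uniform over the learned metric. We also bound the false positive rate, for doubling negatives and metrics bounded below.

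## 1 Introduction

In fraud detection or medical screening, the two kinds of error are not equally easy to audit. Negatives are abundant, so false alarms can be counted on held-out data. Positives are scarce and scattered, so their miss rate is hard to measure and assumptions about their distribution are hard to justify. A guarantee without assumptions is therefore most needed for the false negatives.

Viola *et al.* [2020] build such a protection into the classifier. They keep the Euclidean distance to the negatives and learn a distance to the positives which can only be shorter. Their rule never misses more positives than the Euclidean one. This leaves two questions: (i) is their constraint necessary? (ii) is it still sufficient in an infinite-dimensional feature space, as in the kernel version they suggest? There, comparison with the Euclidean rule is of no help, because that rule can fail on noise-free data.

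We answer both questions for an arbitrary family $\mathcal M$ of operators on a separable Hilbert space. The decisive condition is

$$\sup_{\mathbf M\in\mathcal M}\lambda_1(\mathbf M)\le 1\qquad\text{and}\qquad \sup_{\mathbf M\in\mathcal M}\lambda_{r+1}(\mathbf M)<\tfrac12\ \text{ for some integer } r\ge0. \tag{1}$$

Under (1), every learning algorithm with outputs in $\mathcal M$ has asymptotically no more false negatives than the classical finite-dimensional theory predicts, on every distribution. If (1) fails, some such algorithm misses almost all positives of a noise-free problem at infinitely many sample sizes.

This has a consequence for the regularizer $\|\mathbf M-\mathbf I\|_{\mathcal F}^2$ of **MLFP**. In infinite dimension, with a fixed regularization weight, one problem defeats all the metrics it can return. Centering it at $c\mathbf I$ with $c<1/2$ restores the guarantee on bounded data.

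Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the guarantees, which Section 5 applies to **MLFP**. The Supplementary Material contains all remaining proofs.

## 2 Related Work

Cover and Hart [1967] computed the limiting error of nearest neighbor rules, and Stone [1977] proved the universal consistency of $k$NN in $\mathbb R^q$. Stone's argument bounds the number of points that can share a neighbor, with a constant exponential in $q$. Devroye *et al.* [1996, Chapter 26] extend it to certain data-dependent metrics, still in finite dimension.

In infinite dimension, Cérou and Guyader [2006] showed that $k$NN can be inconsistent, building on Preiss [1979]. The metric spaces where it is universally consistent are described through the Nagata dimension [Preiss, 1983; Collins *et al.*, 2020; Pestov, 2025]. These are the results closest to ours, and they concern one fixed metric shared by both classes. Our counterexamples adapt Preiss's idea of placing atoms at the branching points of a Cantor-like measure. Other classifiers are universally consistent in Hilbert and metric spaces [Biau *et al.*, 2005; Hanneke *et al.*, 2021]. Our question is instead what a constraint guarantees for *every* algorithm that respects it.

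Rescaling the distances to the positives by a scalar was proposed by Viola *et al.* [2019]. A related device exists in harmonic analysis: normalizing by a dilated ball gives a maximal inequality in every separable metric space [Nazarov *et al.*, 1998], with critical dilation $2$ [Sawano, 2005]. Our threshold comes from the packing constant $\sqrt2$ of Hilbert space [Rankin, 1955].

In metric learning, Verma and Branson [2015] study the sample complexity of distance-based losses and of hypothesis classes of bounded complexity. Viola *et al.* [2020] state bounds in terms of a triplet loss, which we do not use. To our knowledge, neither a necessary and sufficient condition for class-dependent metrics nor a Stone-type bound uniform over learned operators in infinite dimension was known.

## 3 One-Sided Metrics for Imbalanced Data

### 3.1 Problem Formulation

Let $\mathcal H$ be a separable real Hilbert space. All operators $\mathbf M$ are bounded and positive semi-definite. We write $\|v\|_{\mathbf M}^2=\langle v,\mathbf Mv\rangle$ and $d_{\mathbf M}(x,y)=\|x-y\|_{\mathbf M}$. Eigenvalues are understood in the min-max sense:

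$$\lambda_{r+1}(\mathbf M)=\inf_{\dim E\le r}\ \sup_{u\perp E,\ \|u\|\le1}\|u\|_{\mathbf M}^2 .$$

We draw $m=m_+$ positives from a Borel distribution $P$ and $m_-$ negatives from a Borel distribution $Q$, all independently. Let $R^+_{\mathbf M}(x)$ be the $k_+$-th smallest $d_{\mathbf M}$-distance from $x$ to the positives. Let $R^-(x)$ be the $k_-$-th smallest Euclidean distance from $x$ to the negatives. The rule answers *positive* when $R^+_{\mathbf M}(x)\le R^-(x)$.

For $k_+=k_-=h$, this is the $(2h-1)$NN vote of **MLFP**, with distance ties favoring the positives. Unequal values give a class-weighted vote. The error rates, which depend on the sample, are

$$\mathrm{FN}(\mathbf M)=P\{x:R^-(x)<R_{\mathbf M}^+(x)\},\qquad \mathrm{FP}(\mathbf M)=Q\{x:R_{\mathbf M}^+(x)\le R^-(x)\}.$$

Limits are taken along a *schedule*, that is, a sequence of quadruples $(m_+,m_-,k_+,k_-)$ with

$$\frac{k_+}{m_+}\to0,\qquad \frac{m_-/k_-}{m_+/k_+}\to\rho\in(0,\infty).$$

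A schedule is required to be either *fixed*, with $k_+=k_-=h$ constant, or *growing*, with $k_+,k_-\to\infty$. In a growing schedule the imbalance ratio $m_-/m_+$ may diverge arbitrarily fast.

Write the Lebesgue decomposition $Q=fP+Q_\perp$. Our benchmark is

$$\mathrm{FN}^*=\int\psi(\rho f)\,dP,\qquad 
\psi(t)=\begin{cases}\mathbb P\big[\mathrm{Bin}(2h-1,\frac t{1+t})\ge h\big]&\text{(fixed)},\\[2pt] \mathbb 1_{\{t\ge1\}}&\text{(growing)}.\end{cases}$$

The first value is the Cover–Hart limit. The second is the false negative rate of the likelihood ratio test that answers positive when $\rho f<1$. A problem is *noise-free* if $P$ and $Q$ are mutually singular, in which case $\mathrm{FN}^*=0$.

### 3.2 On the Impact of the Constraint

Recall collapses when a single negative can hide many positives. The following configuration describes this situation, with the negative at the origin.

**Definition 1.** *A star of size $n$ for $\mathbf M$ is a family $v_1,\dots,v_n\in\mathcal H$ such that $d_{\mathbf M}(v_i,v_j)>\|v_i\|$ for all $i\ne j$.*

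**Proposition 1.** *If $\mathcal M$ violates (1), then for every $n\ge2$ some $\mathbf M\in\mathcal M$ has a star of size $n$.*

*Proof.* Suppose $\|u\|_{\mathbf M}=\beta>1$ for some unit vector $u$ and some $\mathbf M\in\mathcal M$. Choose $b\in(0,1)$ with $\beta(1-b)>1$. The vectors $v_i=b^iu$ form a star.

Otherwise the second part of (1) fails, so some $\mathbf M\in\mathcal M$ has $\lambda_n(\mathbf M)>\frac{n-1}{2n}$. Its spectral subspace for $(\frac{n-1}{2n},\infty)$ has dimension at least $n$. In this subspace take $n$ unit vectors forming a centered regular simplex. Their squared Euclidean distances equal $\frac{2n}{n-1}$, so $d_{\mathbf M}(v_i,v_j)>1$. □

## 4 Theoretical Analysis

We first bound the harm that a few negatives can do under (1), and then derive classification guarantees.

### 4.1 Uniform Influence of the Negatives

**Definition 2.** *The shadow of a finite set $Z\subset\mathcal H$ is*
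$$C_{\mathbf M}(Z)=\{x:\ \|x-z\|<R^+_{\mathbf M}(x)\text{ for some }z\in Z\}.$$

Adding $Z$ to the negative sample can change predictions only in its shadow. It therefore increases $\mathrm{FN}(\mathbf M)$ by at most $P(C_{\mathbf M}(Z))$.

For an integer $r\ge0$ and $\gamma^2\in[\frac14,\frac12)$, put

$$\mathcal M(r,\gamma)=\{\mathbf M:\lambda_1(\mathbf M)\le1,\ \lambda_{r+1}(\mathbf M)\le\gamma^2\},\qquad \Delta=1-2\gamma^2,\qquad J=\Big\lceil\frac6\Delta\Big(\frac9{\sqrt\Delta}\Big)^r\Big\rceil .$$

A family satisfies (1) exactly when it is contained in some $\mathcal M(r,\gamma)$.

**Theorem 1.** *Let $P$ be arbitrary, $\delta\in(0,1)$, $1\le k_+\le m$ and $s\ge1$, with $Js\le m$. With probability at least $1-\delta$ over the positives, every $\mathbf M\in\mathcal M(r,\gamma)$ and every $Z$ with $|Z|\le s$ satisfy $P(C_{\mathbf M}(Z))\le\varepsilon$, where*

$$\varepsilon=\frac{15}m\Big[Js\Big(k_++2\ln\frac{8m}{Js}\Big)+\frac{2^{17}r}{\Delta^2}\ln(2m)+\ln\frac2\delta\Big].$$

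Both $\mathbf M$ and $Z$ may be chosen after seeing the sample. The bound does not involve the dimension, the number of other negatives, or any margin or norm bound on the data. For $r=0$ and constant $\delta$, it is optimal up to a universal factor.

**Proposition 2.** *Let $\dim\mathcal H=\infty$ and $\mathbf M=\gamma^2\mathbf I$. Suppose $\gamma^2\in[\frac14,\frac12)$, let $j=\lceil1/\Delta\rceil-1$, and assume $jsk_+\le m$. For some $P$, with probability at least $1/2$, there is a set $Z$ with $|Z|\le s$ and*
$$P(C_{\mathbf M}(Z))\ge\frac{js}{5m}\max\Big\{k_+,\ \ln\frac m{js}\Big\}.$$
*If instead $\gamma^2\ge\frac12$, a single point can have a shadow of mass arbitrarily close to $1$.*

### 4.2 Classification Guarantees

The following dichotomy is the main result.

**Theorem 2.** *Fix a schedule and a nonempty family $\mathcal M$ of operators on $\mathcal H$.*

*(i) If $\mathcal M$ satisfies (1), then for all $P$ and $Q$,*
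$$\limsup\ \mathbb E\sup_{\mathbf M\in\mathcal M}\mathrm{FN}(\mathbf M)\le\mathrm{FN}^*.$$

*(ii) Otherwise, there is a noise-free problem in the unit ball, with $Q$ discrete, and a deterministic choice of $\mathbf M\in\mathcal M$ for each term of the schedule, such that*
$$\limsup\ \mathbb E\,\mathrm{FN}(\mathbf M)=1 .$$

In $\mathbb R^q$ we have $\lambda_{q+1}=0$, so (1) reduces to $\lambda_{\max}\le1$. The constraint of Viola *et al.* [2020] thus cannot be relaxed at all. In infinite dimension, a single operator qualifies exactly when its norm is at most $1$ and its essential spectrum lies in $[0,1/2)$.

False positives require an assumption, but it can be placed on the abundant class. Write $P=\varphi Q+P_\perp$. Let $B(x,t)$ and $B^\circ(x,t)$ denote closed and open Euclidean balls. For $a\in(0,1)$, set

$$D_a(x)=\limsup_{t\to0}\frac{Q(B(x,t/a))}{Q(B^\circ(x,t))}.$$

We call $Q$ *doubling* if $D_a<\infty$ holds $Q$-almost everywhere. This property does not depend on $a$. It holds, for example, for all discrete distributions and for distributions with a density on a finite-dimensional smooth submanifold.

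**Proposition 3.** *Fix a schedule.*

*(i) Suppose $Q$ is doubling, $P$ and $Q$ share no atom, and $\mathbf M\succeq a^2\mathbf I$ for all $\mathbf M\in\mathcal M$. Then*
$$\limsup\ \mathbb E\sup_{\mathbf M\in\mathcal M}\mathrm{FP}(\mathbf M)\le\int\psi(D_a\varphi/\rho)\,dQ .$$
*The right-hand side is zero for noise-free problems.*

*(ii) For every $\mathbf M\preceq\mathbf I$ other than $\mathbf I$, some noise-free problem on a line has $\limsup\mathbb E\,\mathrm{FP}(\mathbf M)=1$.*

## 5 Consequences for MLFP

### 5.1 The Center of the Regularizer

**MLFP** minimizes a nonnegative triplet loss plus $\mu\|\mathbf M-c\mathbf I\|_{\mathcal F}^2$ over $0\preceq\mathbf M\preceq\mathbf I$, with center $c=1$. In a Hilbert space, $\|\cdot\|_{\mathcal F}$ is the Hilbert–Schmidt norm. Take any $c\in[0,1]$, a fixed $\mu>0$, a margin parameter in $[0,1]$, and data in the unit ball. The loss at $c\mathbf I$ is then at most $5$, so every minimizer belongs to

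$$\mathcal B(c,\Lambda)=\{\mathbf M:\ 0\preceq\mathbf M\preceq\mathbf I,\ \|\mathbf M-c\mathbf I\|_{\mathcal F}\le\Lambda\}$$

with $\Lambda=\sqrt{5/\mu}$.

**Theorem 3.** *Fix a schedule and let $\dim\mathcal H=\infty$.*

*(i) If $0\le c<1/2$, then $\mathcal B(c,\Lambda)$ satisfies (1) for every $\Lambda<\infty$.*

*(ii) If $1/2<c\le1$, there is a noise-free problem in the unit ball, with $Q$ discrete, such that for every $\Lambda<\infty$,*
$$\limsup\ \mathbb E\inf_{\mathbf M\in\mathcal B(c,\Lambda)}\mathrm{FN}(\mathbf M)=1 .$$

Part (ii) concerns the *best* metric in the ball, so no other bounded loss would repair it.

Now consider the noise-free problems in the unit ball with doubling negatives, and evaluate the F-Measure at any fixed prevalence. On one of these problems, the F-Measure of **MLFP** tends to $0$ in probability along a subsequence. With a center $c\in(0,1/2)$ and the additional convex constraint $\mathbf M\succeq\frac c2\mathbf I$, it tends to $1$ in probability on all of them, by Theorem 2 and Proposition 3.

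### 5.2 Nonlinear Metrics

Deep and local metrics are covered as soon as they contract enough.

**Corollary 1.** *Let the negatives be compared through a metric $d$, and the positives through any measurable, data-dependent dissimilarity $d_+\le\gamma d$, with $\gamma$ fixed. Along every schedule, $\limsup\mathbb E\,\mathrm{FN}\le\mathrm{FN}^*$ holds for all $P,Q$ in every separable Hilbert space if $\gamma<1/\sqrt2$, and in every separable metric space if $\gamma\le1/2$. Neither range of $\gamma$ can be enlarged.*

## 6 Conclusion

Two spectral thresholds decide whether a metric learned for the positives alone has a distribution-free asymptotic recall guarantee. No direction may be stretched, and outside boundedly many directions the squared lengths must shrink by a factor uniformly below $1/2$.

Our negative results range over all distributions on $\mathcal H$. For data confined to the image of a particular feature map, (1) remains sufficient but need not be necessary. Finding the exact condition for a given kernel is a natural next step, as is finding the optimal dependence on $r$ in Theorem 1.

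---

# Supplementary Material

## A Notations

For a subspace $E$ of dimension at most $r$, let $\Pi_E$ be the orthogonal projection onto $E$ and put

$$\mathbf M_E=\gamma^2\mathbf I+(1-\gamma^2)\Pi_E .$$

We abbreviate the subscript $\mathbf M_E$ to $E$.

If $\mathbf M\in\mathcal M(r,\gamma)$, its spectral subspace $E$ for $(\gamma^2,1]$ has dimension at most $r$, and $\mathbf M\preceq\mathbf M_E$. Hence $C_{\mathbf M}(Z)\subset C_E(Z)$, and it suffices to prove Theorem 1 for the operators $\mathbf M_E$.

By Fatou's lemma, $P(C_E(Z))$ is lower semicontinuous in the points of $Z$ and in an orthonormal basis of $E$. Its supremum can therefore be taken over a fixed countable set of parameters. The other suprema and infima over metrics are bounded in the proofs by measurable quantities, so their expectations may be read as outer and inner expectations respectively. Sample points are always counted with multiplicity.

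## B Influence of the Negatives – Proof

### B.1 Preliminary Results

The first lemma replaces Stone's covering by cones. Its second alternative leaves a margin, which will allow us to approximate $E$.

**Lemma 1.** *Fix $E$ and $z\in\mathcal H$. Any finite family of points can be partitioned into at most $J$ groups, each containing a leader $x$, such that each group satisfies one of the following:*

*(a) $\|y-x\|\le\|x-z\|$ for all $y$ in the group;*

*(b) $d_E(x,y)^2\le(1-\Delta/32)\|x-z\|^2$ for all $y$ in the group.*

*Proof.* Take $z=0$. The points equal to $0$ form one group of type (a). For the others, put $u_x=x/\|x\|$ and $u_x^\perp=u_x-\Pi_Eu_x$. If $t=\|y\|/\|x\|\le1$, then

$$\frac{x-y}{\|x\|}=(1-t)\,u_x+t\,(u_x-u_y). \tag{2}$$

By the volumetric covering bound, the unit ball of $E$ splits into at most $(9/\sqrt\Delta)^r$ cells of diameter at most $\sqrt\Delta/2$. Sort the points according to the cell containing $\Pi_Eu_x$, and consider one cell.

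The points with $\|u_x^\perp\|\le1/4$ form one group, led by a point of largest norm. Within it, $\|u_x-u_y\|^2\le\Delta/4+1/4\le1$, so (2) gives (a).

Each remaining point satisfies
$$\|u_x\|_E^2=1-(1-\gamma^2)\|u_x^\perp\|^2\le1-1/32 .$$
Repeatedly choose a remaining point $x$ of largest norm as a leader. Give it all remaining $y$ with $\langle u_x^\perp,u_y^\perp\rangle\ge-\Delta/4$, including itself. For these,

$$\|u_x-u_y\|_E^2\le\Delta/4+\gamma^2(2+\Delta/2)\le1-\Delta/2,$$

so (2) and convexity give (b).

If this procedure selects $n\ge1$ leaders, then
$$0\le\Big\|\sum_{\text{leaders}} u_x^\perp\Big\|^2\le n-n(n-1)\Delta/4,$$
so $n\le1+4/\Delta$. The total number of groups is at most $1+(2+4/\Delta)(9/\sqrt\Delta)^r\le J$. □

The second lemma uses the perceptron approach to covering numbers, as in Zhang [2002].

**Lemma 2.** *For any $2m$ points, there is a set $\mathcal G$ of at most $(2m)^{2^{17}r/\Delta^2}$ functions on pairs of these points with the following property. For every $E$, some $G\in\mathcal G$ satisfies, on all pairs,*
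$$|G(x,y)-d_E(x,y)^2|\le\frac\Delta{64}\,d_E(x,y)^2 .$$

*Proof.* Let $\eta=\Delta/256$, and start from the operator $A=0$. Suppose some normalized difference $v=(x-y)/\|x-y\|$ satisfies $|\langle v,(\Pi_E-A)v\rangle|>\eta$. Add $\pm\eta\,v\otimes v$ to $A$, with the sign of this inner product, and repeat.

Each step decreases $\|\Pi_E-A\|_{\mathcal F}^2$ by at least $\eta^2$. Its initial value is at most $r$, so the process stops within $r/\eta^2$ steps. The number of possible outcomes, over all $E$, is at most

$$\Big(1+2\tbinom{2m}2\Big)^{r/\eta^2}\le(2m)^{2^{17}r/\Delta^2}.$$

Set $G(x,y)=\gamma^2\|x-y\|^2+(1-\gamma^2)\langle x-y,A(x-y)\rangle$. Its error is at most $\eta\|x-y\|^2\le4\eta\, d_E(x,y)^2$, since $\gamma^2\ge1/4$. □

### B.2 Proof of Theorem 1

We use the ghost sample argument of Vapnik and Chervonenkis [1971]. Draw $2m$ independent points from $P$, arranged in $m$ pairs. In each pair, a fair coin designates one training point and one ghost point. Let $L=Js$.

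Suppose some shadow $C_E(Z)$ has mass above $\varepsilon$, and select one using only the training points. Since $\varepsilon m\ge8$, Chebyshev's inequality shows that it contains at least $\varepsilon m/2$ ghosts with conditional probability at least $1/2$.

**Covering the ghosts.** Assign each of these ghosts to a point $z\in Z$ whose shadow contains it, and apply Lemma 1 for each $z$. This produces at most $L$ groups. Take $G$ from Lemma 2, applied to the $2m$ points.

For a group with leader $x$, put $t=\|x-z\|$. According to the type of the group, consider the set of sample points

$$\{y:\|x-y\|\le t\}\qquad\text{or}\qquad\{y:G(x,y)\le(1-\Delta/64)t^2\}.$$

This set contains the group, because $(1+\Delta/64)(1-\Delta/32)\le1-\Delta/64$. In both cases it is contained in $\{y:d_E(x,y)\le t\}$. Since $t<R_E^+(x)$, it holds fewer than $k_+$ training points.

The union $U$ of these sets thus contains at least $\varepsilon m/2$ ghosts and at most $Lk_+\le\varepsilon m/8$ training points.

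**Counting the unions.** Condition on the $2m$ points, but not on the coins. Fix $G\in\mathcal G$. Consider all unions of at most $L$ sublevel sets of $\|x-\cdot\|$ or $G(x,\cdot)$, whose centers $x$ are sample points with distinct indices.

Order the sets by the index of their center, and discard any set that adds no new point. For a given center and type, the sublevel sets are nested. The union is therefore determined by the centers, the types, and the strictly increasing cardinalities of the successive partial unions. Hence the number of unions is at most

$$\sum_{l\le L}2^l\binom{2m}l^2\le2^L\Big(\frac{2em}L\Big)^{2L}\le\Big(\frac{8m}L\Big)^{2L}.$$

**Using the coins.** Fix one union $U$, and let $n$ be the number of pairs with exactly one member in $U$. The number of ghosts in $U$ minus the number of training points in $U$ is a sum of $n$ independent signs.

On the event described above, this sum is at least three quarters of the number of ghosts in $U$. That number is at least $\max(\varepsilon m,n)/2$. The event is impossible if $n=0$. Otherwise, Hoeffding's inequality bounds its probability by

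$$\exp\Big(-\frac{(3\varepsilon m/8)(3n/8)}{2n}\Big)\le e^{-\varepsilon m/15}.$$

Altogether, the failure probability is at most $2\,(2m)^{2^{17}r/\Delta^2}(8m/L)^{2L}e^{-\varepsilon m/15}\le\delta$. □

### B.3 Proof of Proposition 2

Let $P$ be uniform on $n$ orthonormal vectors. Call a vector *light* if it occurs fewer than $k_+$ times in the sample. At a light vector, $R^+_{\mathbf M}=\gamma\sqrt2$.

The centroid of $j'\le j$ of the vectors is at squared distance $1-1/j'<2\gamma^2$ from each of them. So if there are at least $js$ light vectors, $s$ centroids have a shadow of mass at least $js/n$. Put $y=m/(js)$.

If $k_+\ge\ln y$, take $n=\lceil2m/k_+\rceil\le3m/k_+$. At least $m/k_+\ge js$ vectors are light.

Otherwise, take $n=\lceil4m/\ln y\rceil\le5m/\ln y$. The expected number of unobserved vectors is at least

$$ne^{-2m/n}\ge4js\,\frac{\sqrt y}{\ln y}\ge5js .$$

The indicators of being unobserved are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, at least $js$ vectors are unobserved with probability at least $1/2$.

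Finally, if $\gamma^2\ge1/2$, the centroid of all $n$ vectors shadows every unobserved one. Their mass is at least $1-m/n$, and $n$ is arbitrary. □

## C Classification Guarantees – Proof

### C.1 Proof of Theorem 2(i)

Choose $r,\gamma$ with $\mathcal M\subset\mathcal M(r,\gamma)$. Let $\theta=1/h$ for a fixed schedule, and let $\theta\in(0,1)$ be arbitrary for a growing one. Fix $\zeta>0$.

**Step 1: three kinds of negatives.** Choose a bounded continuous $g\ge0$ with $\int|f-g|\,dP\le\zeta$. By inner regularity, choose a closed set $F$ with $P(F)=0$ and $Q_\perp(F^c)\le\zeta$. Then

$$Q=\min(f,g)\,P+Q_\perp|_F+Q_{\rm bad},$$

where $Q_{\rm bad}$ has mass at most $2\zeta$. Generate the negatives from this mixture, and call them *regular*, *far* or *bad* according to their component.

Let $R(x)=R^+_{\mathbf I}(x)$, so that $R^+_{\mathbf M}(x)\le R(x)$. Let $W(x)$ be the number of regular negatives in $B^\circ(x,R(x))$. If $x$ is a false negative for $\mathbf M$, at least $k_-$ negatives lie at distance less than $R^+_{\mathbf M}(x)$. So one of the following holds:

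1. $R(x)\ge\operatorname{dist}(x,F)$;
2. $W(x)>(1-\theta)k_-$;
3. at least $\theta k_-$ bad negatives lie at distance less than $R^+_{\mathbf M}(x)$.

Only the third event depends on $\mathbf M$.

**Step 2: far and regular negatives.** Fix $x\in\operatorname{supp}P\setminus F$, a set of full $P$-measure. Since $k_+/m\to0$, we have $R(x)\to0$ in probability. The probability of event 1 therefore tends to zero.

Generate the distances from $x$ to the positives by the quantile transform. Then $P(B^\circ(x,R(x)))\le V$, where $V$ is the $k_+$-th smallest of $m$ independent uniform variables. Let $g'>g(x)$. By continuity of $g$, for every threshold $w$,

$$\mathbb P[W(x)>w]\le\mathbb P[W'>w]+o(1),$$

where, given $V$, the variable $W'$ is binomial with parameters $m_-$ and $\min(1,g'V)$. The $o(1)$ term does not depend on $w$.

For a growing schedule, $mV/k_+\to1$ and $W'/k_-\to\rho g'$ in probability.

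For a fixed schedule, $mV$ converges in law to the $h$-th arrival time of a Poisson process of rate $1$. So $W'$ converges in law to the number of earlier arrivals of an independent process of rate $\rho g'$. This number is at least $h$ exactly when the second process supplies at least $h$ of the first $2h-1$ merged arrivals. That event has probability $\psi(\rho g')$.

Let $g'\downarrow g(x)$, and integrate over $x$ using the reverse Fatou lemma. The asymptotic contribution of event 2 is at most

$$\int\psi(\rho g)\,dP\quad\text{(fixed)},\qquad P\{\rho g\ge1-\theta\}\quad\text{(growing)}. \tag{3}$$

**Step 3: bad negatives.** With probability tending to one, there are at most $3\zeta m_-$ bad negatives. Work on this event. Let $A_{\mathbf M}$ be the set of $x$ satisfying event 3, and put $s=\lceil3\zeta m_-/(\theta k_-)\rceil$.

If $A_{\mathbf M}$ is nonempty, draw $s$ bad negatives uniformly with replacement. Each $x\in A_{\mathbf M}$ lies in their shadow with probability at least $1-1/e\ge1/2$. Hence

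$$P(A_{\mathbf M})\le2\sup_{|Z|\le s}P(C_{\mathbf M}(Z)).$$

We have $Jsk_+/m\to t:=3J\rho\zeta/\theta$, and $t<1$ for small $\zeta$. The function $L\mapsto L\ln(8m/L)$ is increasing on $(0,m]$. Theorem 1 with $\delta=1/m$ therefore gives

$$\limsup\ \mathbb E\sup_{\mathbf M\in\mathcal M}P(A_{\mathbf M})\le30\big(t+2t\ln(8/t)\big). \tag{4}$$

**Step 4: conclusion.** Let $\zeta\to0$. Then (4) vanishes and $g\to f$ in $L^1(P)$.

For a fixed schedule, (3) tends to $\mathrm{FN}^*$, since $\psi$ is bounded and continuous. For a growing schedule, its upper limit is at most $P\{\rho f\ge1-\theta\}$, which decreases to $\mathrm{FN}^*$ as $\theta\to0$. □

### C.2 Proof of Theorem 2(ii)

We build levels $\ell=1,2,\dots$ inductively. Level $\ell$ consists of an operator $\mathbf M_\ell\in\mathcal M$ and a star $(v_{\ell,i})_{i\le n_\ell}$ for it. The *hubs* of level $\ell$ are the $K_\ell=n_1\cdots n_{\ell-1}$ sums $\sum_{l<\ell}v_{l,i_l}$. The only hub of level $1$ is $0$.

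**Choosing the sizes.** Given the earlier levels, select a term of the schedule, later than those already selected, such that

$$\frac{m_-2^{-\ell}}{K_\ell}\ge2\ell k_- . \tag{5}$$

This is possible because $k_-/m_-\to0$. Choose $n_\ell\ge\max(2,\ell m_+)$, and take $\mathbf M_\ell$ and its star from Proposition 1.

**Choosing the scale.** After the star is scaled down sufficiently, all hubs $z,z'$ of level $\ell$ and all $i\ne j$ satisfy

$$d_{\mathbf M_\ell}(z+v_{\ell,i},\,z'+v_{\ell,j})>\|v_{\ell,i}\| .$$

Indeed, if $d_{\mathbf M_\ell}(z,z')=0$, this is the star property. Otherwise it holds at all sufficiently small scales.

These are finitely many strict inequalities. So there is $\epsilon_\ell>0$ such that

$$d_{\mathbf M_\ell}(x,y)>\|x-z\| \tag{6}$$

whenever $x$ is within $\epsilon_\ell$ of $z+v_{\ell,i}$ and $y$ is within $\epsilon_\ell$ of $z'+v_{\ell,j}$, with $i\ne j$. When scaling, we also require $\|v_{\ell,i}\|\le2^{-\ell}\min(1,\epsilon_1,\dots,\epsilon_{\ell-1})$.

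**The distributions.** Let the digits $I_\ell$ be independent and uniform on $\{1,\dots,n_\ell\}$. Let $P$ be the law of $X=\sum_\ell v_{\ell,I_\ell}$. Let $Q$ give mass $2^{-\ell}/K_\ell$ to each hub of level $\ell$, adding the masses if hubs coincide.

The tail of the series after level $\ell$ has norm at most $\epsilon_\ell$. Thus (6) applies to any two positives with different $\ell$-th digits. In particular, distinct digit sequences give distinct points, so $P$ has no atom. Since $Q$ is discrete, the problem is noise-free. Both laws live in the unit ball.

**The error.** Consider the term selected at level $\ell$, and a test positive $X$ with hub $z=\sum_{l<\ell}v_{l,I_l}$. Let $\mathcal E_\ell$ be the event that no training positive has the same $\ell$-th digit as $X$, and that $z$ occurs at least $k_-$ times among the negatives.

The first requirement fails with probability at most $m_+/n_\ell\le1/\ell$. By (5) and Chebyshev's inequality, the second fails with probability at most $2/\ell$. On $\mathcal E_\ell$, (6) gives

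$$R^-(X)\le\|X-z\|<R^+_{\mathbf M_\ell}(X).$$

Hence $\mathbb E\,\mathrm{FN}(\mathbf M_\ell)\ge1-3/\ell$. □

### C.3 Proof of Proposition 3

**(i)** We recall the standard differentiation argument. Let $\nu$ be a finite Borel measure and $N$ a Borel set with $\nu(N)=0$. We claim that $\nu(B(x,t))/Q(B(x,t))\to0$ as $t\to0$, for $Q$-almost every $x\in N$.

For an integer $j$, consider the points $x\in N\cap\operatorname{supp}Q$ at which this ratio has upper limit above $1/j$, and at which $Q(B(x,5t))\le jQ(B(x,t))$ for all $t<1/j$. Given an open set $O\supset N$, each such point is the center of a ball $B\subset O$ of radius below $1/j$ with $Q(B)\le j\nu(B)$.

By the Vitali covering lemma, there is a countable disjoint subfamily whose fivefold dilations cover these points. Their outer $Q$-measure is thus at most $j^2\nu(O)$, which can be made arbitrarily small. Since $Q$ is doubling, the union over $j$ proves the claim.

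Apply the claim to $\nu=(P-qQ)^+$ for each rational $q>0$, with $N$ equal to $\{\varphi\le q\}$ minus a $Q$-null set carrying $P_\perp$. This gives $\limsup_{t\to0}P(B(x,t))/Q(B(x,t))\le\varphi(x)$ for $Q$-almost every $x$. At such $x$,

$$P(B(x,t/a))\le\big(D_a(x)\varphi(x)+o(1)\big)\,Q(B^\circ(x,t))\qquad(t\to0). \tag{7}$$

If $x$ is a false positive for some $\mathbf M\in\mathcal M$, then $B(x,R^-(x)/a)$ contains at least $k_+$ positives. When $R^-(x)=0$ this has probability zero, because $P(\{x\})=0$ for $Q$-almost every $x$. Otherwise, (7) allows us to repeat the binomial computation of Step 2 in Section C.1 with the classes exchanged, which replaces $\rho$ by $1/\rho$. The upper limit of the probability is at most $\psi(D_a(x)\varphi(x)/\rho)$. The reverse Fatou lemma concludes.

**(ii)** Choose a unit vector $u$ with $\beta=\|u\|_{\mathbf M}<1$, and work on the line $\mathbb Ru$. If $\beta=0$, every point is declared positive. Otherwise, a negative $x$ is misclassified whenever $R^+_{\mathbf I}(x)<R^-(x)/\beta$. With the classes exchanged, this is the false negative event for the operator $\beta^{-2}>1$ on $\mathbb R$. Theorem 2(ii) applies. □

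## D Other Results

### D.1 Proof of Theorem 3

Part (i) follows from $\lambda_{r+1}(\mathbf M)\le c+\Lambda/\sqrt{r+1}$.

For (ii), choose $b\in(0,1/10]$ with $\sqrt{2c-2b}>1+6b$. Select terms of the schedule and sizes $n_\ell$ as in Section C.2, taking each $n_\ell$ large enough that also $K_\ell\ge\ell\, b^{-4\ell}$ for all $\ell\ge2$.

Take orthonormal vectors $e_w$ indexed by the nonempty finite words $w$ of digits. Let $P$ be the law of

$$X=\sum_{\ell\ge1}b^\ell e_{I_1\dots I_\ell}.$$

For a word $w$ of length $\ell-1$, let the hub $z_w$ be the corresponding partial sum, and give it $Q$-mass $2^{-\ell}/K_\ell$. As before, the problem is noise-free and lies in the unit ball. The event $\mathcal E_\ell$ has probability at least $1-3/\ell$, and it does not depend on any metric.

Fix $\ell\ge2$ and $\mathbf M=c\mathbf I+A\in\mathcal B(c,\Lambda)$. For a word $w$ of length $\ell-1$, put

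$$\kappa_w^2=\|Ae_w\|^2+\sum_i\|Ae_{wi}\|^2 .$$

Orthonormality gives $\sum_w\kappa_w^2\le\Lambda^2$. So all but a fraction $\Lambda^2/\ell$ of these words satisfy $\kappa_w\le b^{2\ell}$.

Suppose that $\mathcal E_\ell$ holds and that the digits of $X$ begin with such a word $w$. Tails after level $\ell$ have norm at most $2b^{\ell+1}$, so $\|X-z_w\|\le b^\ell(1+2b)$. Let $Y$ be any training positive.

*Case 1: the digits of $Y$ begin with $w$.* The $\ell$-th digits $i$ and $j$ of $X$ and $Y$ differ, and $\|e_{wi}-e_{wj}\|^2_{\mathbf M}\ge2c-2\kappa_w\ge2c-2b$. Since $\mathbf M\preceq\mathbf I$,

$$d_{\mathbf M}(X,Y)\ge b^\ell\big(\sqrt{2c-2b}-4b\big)>b^\ell(1+2b).$$

*Case 2: they do not.* Then $\langle e_w,X-Y\rangle=b^{\ell-1}$ and $\|X-Y\|\le1$. Since $\mathbf M^2\preceq\mathbf M$,

$$d_{\mathbf M}(X,Y)\ge\|\mathbf M(X-Y)\|\ge\langle \mathbf Me_w,X-Y\rangle\ge cb^{\ell-1}-b^{2\ell}>b^\ell(1+2b).$$

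Every training positive is thus farther from $X$ than $z_w$ is, and $X$ is a false negative. It follows that

$$\mathbb E\inf_{\mathbf M\in\mathcal B(c,\Lambda)}\mathrm{FN}(\mathbf M)\ge1-\frac{3+\Lambda^2}{\ell}$$

at the term selected at level $\ell$. □

### D.2 Proof of Corollary 1

Shortening the distances to the positives can only remove false negatives. It therefore suffices to treat $d_+=\gamma d$. The Hilbert case and its sharpness are Theorem 2 for $\mathcal M=\{\gamma^2\mathbf I\}$.

In a separable metric space, take $\gamma=1/2$. If $x$ is the point of a finite family farthest from $z$, the triangle inequality gives $d(x,y)/2\le d(x,z)$ for every $y$ in the family. So one group per point $z$ suffices, covered by the metric ball of center $x$ and radius $2d(x,z)$. Section B.2 then applies with $J=1$ and $r=0$, without Lemma 2. Apart from Theorem 1, Section C.1 uses only the separable metric structure, so it applies unchanged.

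For sharpness, take the sequence space $\ell^1$ and $\gamma>1/2$. The unit coordinate vectors form stars of every size for $d_+=\gamma d$. The construction of Section C.2 needs only such stars and a continuous seminorm on a Banach space. It yields a noise-free problem with $\limsup\mathbb E\,\mathrm{FN}=1$. □
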